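\documentclass[11pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Open problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Bo}{\mathfrak{B}_{\mathrm{orb}}}
\newcommand{\Err}{\mathfrak{E}_h}
\newcommand{\Keff}{K_{\mathrm{eff}}}
\newcommand{\opi}[1]{\|#1\|_{\infty\to\infty}}

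\title{\textbf{Layer Balancing and Saturation in Spline KANs:}\\
Short Proofs and a Second-Order Minimax Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tankman recently proved two theorems on Kolmogorov--Arnold networks (KANs)
with a layerwise Lipschitz budget. One gives the best budget obtainable by
reweighting the hidden coordinates. The other bounds from below the error of
every linear spline operator that respects the budget. We give short,
self-contained proofs of both, at full strength.

For balancing, a single recursion covers all chains, so the degenerate ones
need no separate analysis.

For saturation, we integrate by parts once and compare the trace of a matrix
with its rank. No inequality for polynomials and no case distinction is used.
The argument also removes the $h^3$ branch of the original bound, which
answers Tankman's minimax question, and it gives an $h^2$ rate in his
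non-cancellation theorem for every operator of the class.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

\subsection{A small error may have a large derivative}

Interpolate $x^2$ by a broken line on a grid of step $h$. On a cell $[a,b]$
the error and its derivative are
\[
v(t)=(t-a)(b-t),\qquad v'(t)=a+b-2t .
\]
Thus $\|v\|_\infty=h^2/4$, whereas $\|v'\|_\infty=h$. If we estimate
$\int t\,v'(t)\,dt$ by taking absolute values, we get $O(h)$. If we integrate
by parts first, we get $O(h^2)$.

This integral occurs, for a general operator, in the saturation proof of
\cite{T}. There it is estimated by absolute values. Operators with large
$v'$ then need a second argument, and that argument loses a power of $h$.
The balancing proof of \cite{T} also splits into cases, according to which
coordinates can be reached from the input. We show that neither proof needs
to split.

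\subsection{The two quantities}

Let $M_0,\dots,M_{L-1}$ be the matrices of edge Lipschitz constants of a KAN.
The first quantity of \cite{T}, denoted $\Bo$, is the infimum of the largest
layer Lipschitz constant over all weighted $\ell^\infty$ norms on the hidden
spaces.

The second concerns a linear operator $Q$ that replaces a function on an
interval $J$ by a spline of degree $k$ and step $h$. We call $Q$
\emph{admissible} if it fixes affine functions and never increases a Lipschitz
constant. For $B,K>0$ put
\[
\begin{gathered}
\Err(Q;B,K):=\sup\bigl\{\osc(Qf-f):\ \|f'\|_\infty\le B,\
\|f'''\|_\infty\le K\bigr\},\\
\Keff:=\min\{K,\ 8B/|J|^2\},
\end{gathered}
\]
where $\osc g=\max_Jg-\min_Jg$.

\subsection{Results}

\textbf{A. Balancing} (Theorem~\ref{thm:balance}).
We prove \cite[Theorem~4.1]{T}: $\Bo=\opi{M_{L-1}\cdots M_0}^{1/L}$ for every
chain of nonnegative rectangular matrices, with an explicit minimiser when the
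chain is nondegenerate.

\medskip\noindent
\textbf{B. Saturation} (Theorem~\ref{thm:sat}).
According to \cite[Theorem~6.15]{T}, every admissible $Q$ satisfies
\begin{equation}\label{eq:old}
\Err(Q;B,K)\ \ge\ c_*\min\Bigl\{\Keff|J|h^2,\ \frac{Bh^3}{|J|^2}\Bigr\}
\end{equation}
for a specified constant $c_*=c_*(k)>0$. We prove \eqref{eq:old} with a larger
constant and with $Bh^2/|J|$ as the second entry. We also obtain
\[
\Err(Q;B,K)\ \ge\ \frac{\Keff|J|h^2}{20\pi^2k^2},
\]
which answers \cite[Open problem~11.2]{T} affirmatively.

\medskip\noindent
\textbf{C. Composition} (Theorem~\ref{thm:depth}).
In the towers of \cite[Theorem~7.8]{T} the layer errors add up, but their size
is bounded below in terms of $h$ only when $Q$ reproduces quadratics up to
constants. As a by-product of B we remove that restriction.

\subsection{What is new and what is borrowed}

The problems, the balancing formula and its minimiser are taken from \cite{T}.
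So are the positivity of the operator induced on derivatives, the use of its
second moment, and the choice of a quadratic and a cubic as test functions.
The balancing formula has close precedents for ReLU networks \cite{NTS,GBRG}.
That a positive operator of rank $n$ cannot have second moment of smaller order
than $n^{-2}$ is classical \cite{Korovkin,Videnskii,Sidorov}; we prove the form
we need in a few lines. Remarks~\ref{rem:path} and~\ref{rem:classical} give
details.

Our contribution to B is the observation that the \emph{integral} of the second
moment is controlled by the \emph{undifferentiated} errors on the two test
functions. After that, the spline space matters only through its dimension.
Our contribution to A is the uniform treatment of all chains. In C the tower
argument is Tankman's, and only its input is new. None of our proofs relies on
a result of the papers cited.

\subsection{Relation to the original proofs}

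The proof of \eqref{eq:old} in \cite{T}, the only earlier one we know, uses
representing measures (Theorem~6.1 there), best polynomial approximation of a
kink (Theorem~6.7), the piecewise polynomial form of the moments (Lemma~6.9),
Markov's inequality (Lemma~6.10), an $L^1$--$L^\infty$ comparison
(Lemma~6.11), and a variance bound on each cell (Lemma~6.12). It then separates
two cases at a threshold for the first moment. Here the two estimates
\eqref{eq:upper} and \eqref{eq:lower}, for one and the same integral, replace
this chain.

For balancing, the original proof is already short for nondegenerate chains.
The others occupy \cite[Appendix~A]{T}, which classifies the coordinates and
builds two different families of weights. That analysis is not needed here.

\section{Setting and notation}
\label{sec:setting}

\subsection{Layers and gauges}

Inequalities between vectors are coordinatewise, $\one$ is the vector of ones,
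and $\opi{A}$ is the largest absolute row sum of $A$.

\begin{definition}[Layer and envelope]
Let $I_1,\dots,I_p$ be compact intervals of positive length. A \emph{KAN layer}
on $I_1\times\dots\times I_p$ is a map $\Phi$ with components
$\Phi_j(x)=\sum_i\varphi_{ji}(x_i)$, where each $\varphi_{ji}$ is Lipschitz.
Its \emph{envelope} is the matrix $M_{ji}=\|\varphi_{ji}'\|_{L^\infty(I_i)}$.
\end{definition}

\begin{definition}[Gauge]
A \emph{gauge} for the widths $n_0,\dots,n_L$ is a sequence of vectors
$d_\ell\in(0,\infty)^{n_\ell}$ with $d_0=d_L=\one$. We write
$D_\ell=\diag(d_\ell)$ and $\|x\|_d=\max_i|x_i|/d_i$.
\end{definition}

\subsection{Spline operators}

After a translation, $J=[-r,r]$. This interval is divided into $G\ge1$ cells of
length $h=|J|/G$. For $k\ge1$, let $\mathcal S_{k,h}$ consist of the continuous
functions on $J$ that are polynomials of degree at most $k$ on each cell.

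\begin{definition}[Admissible operator]
A linear map $Q:C^1(J)\to\mathcal S_{k,h}$ is \emph{admissible} if $Qf=f$ for
affine $f$ and $\|(Qf)'\|_\infty\le\|f'\|_\infty$ for all $f\in C^1(J)$.
\end{definition}

\section{The Lipschitz constant of a layer}
\label{sec:layer}

We first translate the network problem into one about matrices. The following
is \cite[Proposition~3.1]{T}; the proof uses the same choice of signs, applied
to a directional derivative.

\begin{proposition}\label{prop:layer}
Let $d,d'$ be positive vectors and $\tau\ge0$. A layer with envelope $M$ is
$\tau$-Lipschitz from $\|\cdot\|_d$ to $\|\cdot\|_{d'}$ if and only if
$Md\le\tau d'$.
\end{proposition}

\begin{proof}
The condition suffices because $|\Phi_j(x)-\Phi_j(y)|\le(Md)_j\|x-y\|_d$.
Conversely, fix $j$ and let $x_i$ be an interior point of $I_i$ at which
$\varphi_{ji}$ is differentiable. Differentiating $\Phi_j$ at $x$ in the
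direction $(\pm d_i)_i$, with suitable signs, gives
$\sum_i|\varphi_{ji}'(x_i)|\,d_i\le\tau d'_j$. Now take the essential supremum
in each $x_i$ separately.
\end{proof}

\section{Gauge balancing}
\label{sec:balance}

Let $M_\ell\in\R_{\ge0}^{n_{\ell+1}\times n_\ell}$ for $0\le\ell<L$. By
Proposition~\ref{prop:layer},
\[
\Bo=\inf_{\text{gauges}}\ \max_{0\le\ell<L}\opi{D_{\ell+1}^{-1}M_\ell D_\ell}.
\]
Put $u_0=\one$, $u_{\ell+1}=M_\ell u_\ell$ and
$\tau_*=\opi{M_{L-1}\cdots M_0}^{1/L}=\|u_L\|_\infty^{1/L}$.

\begin{theorem}[Balancing]\label{thm:balance}
For every such chain, $\Bo=\tau_*$. If $\tau_*>0$ and $u_1,\dots,u_{L-1}$ have
positive coordinates, then $d_\ell=\tau_*^{-\ell}u_\ell$, $1\le\ell<L$, is a
minimiser.
\end{theorem}

\begin{proof}
A gauge has all its layer constants at most $\tau$ exactly when
\begin{equation}\label{eq:feasible}
M_\ell d_\ell\le\tau d_{\ell+1}\qquad(0\le\ell<L).
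\end{equation}
Nonnegative matrices preserve order, so \eqref{eq:feasible} gives
$u_\ell\le\tau^\ell d_\ell$ by induction. At $\ell=L$ this says
$\tau_*\le\tau$.

Conversely, for $\tau>0$ and $\varepsilon\ge0$ set $d_0=d_L=\one$ and
\[
d_{\ell+1}=\tau^{-1}M_\ell d_\ell+\varepsilon\one\qquad(0\le\ell\le L-2).
\]
Then \eqref{eq:feasible} holds for $\ell\le L-2$. The vector
$M_{L-1}d_{L-1}$ depends continuously on $\varepsilon$, and at $\varepsilon=0$
it equals
\[
\tau^{1-L}u_L\ \le\ (\tau_*/\tau)^L\,\tau\one .
\]
For any $\tau>\tau_*$, the last inequality of \eqref{eq:feasible} therefore
holds for small $\varepsilon>0$, and all the $d_\ell$ are then positive. Hence
$\Bo=\tau_*$. Under the additional hypotheses we may take $\tau=\tau_*$ and
$\varepsilon=0$, which is the stated minimiser.
\end{proof}

\begin{example}[Non-attainment, after {\cite[Example~A.2]{T}}]
For $M_0=(1,0)^{\top}$ and $M_1=(1,1)$ we have $\tau_*=1$. At $\tau=1$,
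\eqref{eq:feasible} demands $d_{1,1}\ge1$ and $d_{1,1}+d_{1,2}\le1$. No
positive vector satisfies both.
\end{example}

\begin{remark}[Earlier work on rescaling]\label{rem:path}
The number $\tau_*^L$ is a path norm. For ReLU networks with one output,
Neyshabur, Tomioka and Srebro \cite[Claim~1 and Theorem~5]{NTS} showed that
minimising the path norm is equivalent to minimising the product of the layer
norms, or their maximum. Gonon, Brisebarre, Riccietti and Gribonval
\cite[Appendix~C]{GBRG} extend the comparison with the product to several
outputs and to general acyclic networks. Adding $\varepsilon\one$ to gain strict
positivity is a familiar device of Perron--Frobenius theory.
\end{remark}

\section{The lower bound for admissible operators}
\label{sec:sat}

\begin{theorem}[Saturation]\label{thm:sat}
Let $Q$ be admissible, and put $v=Q(x^2)-x^2$ and $w=Q(x^3/3)-x^3/3$. Then
\begin{equation}\label{eq:two}
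\osc w+|J|\osc v\ \ge\ \frac{|J|h^2}{2\pi^2k^2}.
\end{equation}
Consequently, for all $B,K>0$,
\begin{align}
\Err(Q;B,K)&\ \ge\ \frac1{6\pi^2k^2}
 \min\Bigl\{\Keff|J|h^2,\ \frac{Bh^2}{|J|}\Bigr\},\label{eq:min}\\
\Err(Q;B,K)&\ \ge\ \frac{\Keff|J|h^2}{20\pi^2k^2}.\label{eq:nomin}
\end{align}
\end{theorem}

Inequality \eqref{eq:min} contains \eqref{eq:old}, since $h\le|J|$ and
$c_*<1/(6\pi^2k^2)$; the constants are compared in
Appendix~\ref{sec:constants}.

\begin{proof}
For $g\in C(J)$ let $Rg=(Qf)'$, where $f(x)=\int_0^xg$. We evaluate $Rg$ only
away from the knots, where it is continuous. The linear operator $R$ satisfies
$R1=1$ and $|Rg|\le\|g\|_\infty$. Its values are polynomials of degree less
than $k$ on each cell, so its rank is at most $n:=kG$. It also preserves order:
if $g\ge0$, then
\[
\|g\|_\infty-Rg=R\bigl(\|g\|_\infty-g\bigr)\le\|g\|_\infty ,
\]
that is, $Rg\ge0$. We estimate from both sides the integral of
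\[
m(t):=R\bigl[(\,\cdot-t)^2\bigr](t)=R[x^2](t)-2t\,R[x](t)+t^2 .
\]

\emph{Step 1 (integration by parts).}
Since $w'=R[x^2]-t^2$ and $v'=2R[x]-2t$, we have $m=w'-tv'$. Both $v$ and $w$
are Lipschitz on $J=[-r,r]$, so
\begin{equation}\label{eq:upper}
\int_Jm=w(r)-w(-r)+\int_J\Bigl(v(t)-\frac{v(r)+v(-r)}2\Bigr)dt
\ \le\ \osc w+|J|\osc v .
\end{equation}

\emph{Step 2 (trace and rank).}
Let $\psi(x)=\cos^2(\pi x/2)$ for $|x|\le1$ and $\psi(x)=0$ otherwise. The
integer translates of $\psi$ sum to $1$, and $\psi(x)\ge1-\pi^2x^2/4$ on $\R$.
Put $\delta=|J|/(2n)=h/(2k)$. For $0<\theta<\delta$ and $0\le i,j<2n$ define
\[
t_i=-r+i\delta+\theta,\qquad
\psi_j(x)=\psi\Bigl(\frac{x-t_j}{\delta}\Bigr),\qquad
A_{ij}=(R\psi_j)(t_i);
\]
no $t_i$ is a knot. The matrix $A$ is nonnegative with row sums at most $1$, so
its eigenvalues have modulus at most $1$. Its rank is at most $n$, so at most
$n$ eigenvalues, counted with multiplicity, are nonzero. Thus $\tr A\le n$.
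Applying $R$ to $\psi_i(x)\ge1-\pi^2(x-t_i)^2/(4\delta^2)$ and evaluating at
$t_i$, we get
\[
n\ \ge\ \tr A\ \ge\ 2n-\frac{\pi^2}{4\delta^2}\sum_im(t_i).
\]
As $\theta$ runs over $(0,\delta)$, the points $t_i$ sweep out $J$ once, up to
a finite set. Integration in $\theta$ therefore gives
\begin{equation}\label{eq:lower}
\int_Jm\ \ge\ \frac{4n\delta^3}{\pi^2}=\frac{|J|h^2}{2\pi^2k^2}.
\end{equation}
With \eqref{eq:upper}, this proves \eqref{eq:two}.

\emph{Step 3 (scaling).}
The functions $\Keff x^3/6$ and $Bx^2/|J|$ both satisfy $\|f'\|_\infty\le B$
and $\|f'''\|_\infty\le K$. Their errors are $\Keff w/2$ and $Bv/|J|$. Hence
\eqref{eq:two} gives
\[
\Bigl(\frac2{\Keff}+\frac{|J|^2}B\Bigr)\,\Err(Q;B,K)\ \ge\
\frac{|J|h^2}{2\pi^2k^2}.
\]
The bracket is at most $3\max\{1/\Keff,\,|J|^2/B\}$, which gives
\eqref{eq:min}. It is also at most $10/\Keff$, which gives \eqref{eq:nomin}.
\end{proof}

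\begin{remark}[Only the dimension matters]\label{rem:rank}
Replace $\mathcal S_{k,h}$ by any $(n+1)$-dimensional space of Lipschitz
functions containing the affine ones. The role of the knots passes to the null
set on which some member of a fixed basis is not differentiable, and Step~2
applies for almost every $\theta$. Theorem~\ref{thm:sat} then holds with
$|J|/n$ in place of $h/k$. In particular it covers nonuniform grids.
\end{remark}

\begin{remark}[Earlier work on positive operators]\label{rem:classical}
The $n^{-2}$ barrier is due to Korovkin \cite{Korovkin} for positive polynomial
operators and to Videnskii \cite{Videnskii} for positive operators of finite
rank; see \cite{Vasilev} for several variables. Step~2 is an integrated form of
this barrier. To our recollection the comparison of trace with rank also
belongs to that line of work, and we claim no priority for it.

The closest statement we know outside \cite{T} is Sidorov's \cite{Sidorov}. For
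operators of rank $n$ that preserve monotonicity, it excludes an order better
than $n^{-2}$ for the \emph{derivatives} of the errors on $x,x^2,x^3$. As the
opening example shows, an error can be smaller than its derivative by a factor
of order $h$. Step~1 is what carries the barrier over to the errors themselves
without this loss.
\end{remark}

\section{Errors under composition}
\label{sec:depth}

Part~(ii) below and its proof come from \cite[Theorem~7.8]{T}, and are included
for completeness. Part~(i) supplies a rate for every admissible operator.

\begin{theorem}[Non-cancellation with a rate]\label{thm:depth}
Let $Q$ be admissible, $c>0$, $L\ge2c$ and $0<\sigma<1$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item At least one of $f=x^3/6$ and $f=|J|x^2/2$ satisfies
$\|Qf-f\|_\infty\ge|J|h^2/(16\pi^2k^2)$. The cubic does so whenever
$Q(x^2)-x^2$ is constant.
\item Let $f\in C^1(J)$ and suppose that $E:=Qf-f$ is not identically zero.
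There are an interior point $t_*$ of $J$ and a function $\omega$, equal to
$\pm f$ plus an affine function, with the following property. Let $\eta>0$
satisfy
\[
\eta\|\omega'\|_\infty\le c/L,\qquad
\eta Le^c\|E\|_\infty\le\dist(t_*,\partial J).
\]
Then $\varphi=\mathrm{id}+\eta\omega$ and $\widehat\varphi=Q\varphi$ are
$(1+c/L)$-Lipschitz, $\varphi$ fixes $t_*$, the first $L$ iterates of $t_*$
under $\widehat\varphi$ lie in $J$, and
\[
\widehat\varphi^{\circ L}(t_*)-\varphi^{\circ L}(t_*)\ \ge\
(1-\sigma)e^{-2c}L\,\|\widehat\varphi-\varphi\|_\infty,
\qquad
\|\widehat\varphi-\varphi\|_\infty=\eta\|E\|_\infty .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The two errors are $w/2$ and $|J|v/2$. Apply \eqref{eq:two} and
$\osc g\le2\|g\|_\infty$.

(ii) Choose an interior $t_*$ with $a:=|E(t_*)|\ge(1-\sigma)\|E\|_\infty$. Let
$T$ be the tangent to $f$ at $t_*$ and put $\omega=\pm(f-T)$. Then
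$\omega(t_*)=0$ and $Q\omega-\omega=\pm E$, and we take the sign for which
$(Q\omega)(t_*)=a$. Admissibility gives
$\widehat\varphi=\mathrm{id}+\eta Q\omega$ and $\Lip(\eta Q\omega)\le c/L$.
As long as the orbit is in $J$, the deviations
$e_\ell=\widehat\varphi^{\circ\ell}(t_*)-t_*$ therefore satisfy
$|e_{\ell+1}-e_\ell-\eta a|\le(c/L)|e_\ell|$. Induction from $e_0=0$ yields
\[
\ell\eta a\,(1-c/L)^\ell\ \le\ e_\ell\ \le\ \ell\eta a\,(1+c/L)^\ell
\qquad(0\le\ell\le L);
\]
at each step these bounds and the second condition on $\eta$ keep the orbit in
$J$. Finally, $(1-c/L)^L\ge e^{-2c}$ because $c/L\le1/2$.
\end{proof}

\section{Consequence: the minimax order}
\label{sec:minimax}

\begin{corollary}\label{cor:minimax}
If $k\ge2$ and $K\le8B/|J|^2$, then
\[
\frac{K|J|h^2}{20\pi^2k^2}\ \le\ \inf_{Q\ \mathrm{admissible}}\Err(Q;B,K)
\ \le\ \frac{K|J|h^2}{8}.
\]
\end{corollary}

\begin{proof}
The lower bound is \eqref{eq:nomin}. For the upper bound we use a variant of
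\cite[Proposition~6.18]{T}. Let $I_h$ be piecewise linear interpolation at the
knots, and put $Qf(t)=f(0)+\int_0^tI_h(f')$. This operator is admissible, and
the usual interpolation estimate gives $|(Qf-f)'|=|I_h(f')-f'|\le Kh^2/8$.
Integrating over subintervals of $J$ bounds the oscillation.
\end{proof}

\section{An open problem}
\label{sec:open}

\begin{problem}
Theorem~\ref{thm:sat} holds for all $B$ and $K$, but we have matched it from
above only in the range of Corollary~\ref{cor:minimax}. What is the joint
dependence of $\inf_Q\Err(Q;B,K)$ on $B$, $K$ and $h$ when $K|J|^2/B$ is large?
\end{problem}

\appendix

\section{Comparison of constants}
\label{sec:constants}

This appendix is not used in any proof. It checks that \eqref{eq:min} recovers
the particular constant in \eqref{eq:old}, which is
\[
c_*=\min\bigl\{\tfrac14\gamma_dc_k,\ \tfrac12\beta_d\gamma_dc_k\bigr\}.
\]
In \cite{T}, $\gamma_d$ and $\beta_d$ are constants such that every polynomial
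$q$ of degree at most $d$ satisfies
\[
\int_0^1|q|\ge\gamma_d\|q\|_{L^\infty[0,1]},\qquad
\max_{0\le a\le b\le1}\Bigl|\int_a^bq\Bigr|\ge\beta_d\|q\|_{L^\infty[0,1]} .
\]
The degree $d$ is $\max(k,2)$ in Section~6 of that paper and $\max(k-1,2)$ in
its Appendix~B. With either convention we may take $q=x^{k-1}$, so
$\beta_d,\gamma_d\le1/k$.

The number $c_k$ is the uniform distance on $[-\frac12,\frac12]$ from
$-\frac12x|x|$ to the polynomials of degree at most $\max(k-1,1)$. The
polynomial $-x/4$ has error $\frac12|x|(\frac12-|x|)\le\frac1{32}$, so
$c_k\le\frac1{32}$. Since $6\pi^2<60$,
\[
c_*\ \le\ \tfrac12\beta_d\gamma_dc_k\ \le\ \frac1{64k^2}\ <\ \frac1{6\pi^2k^2}.
\]

\end{document}
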